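\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\def\cO{\mathcal{O}}
\def\bbR{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{A Short Proof of a Perturbation Bound for Procrustes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A point set in a Euclidean space is determined by its Gram matrix up to an orthogonal transformation. Arias-Castro, Javanmard and Pelletier proved a stable version of this fact, valid in every Schatten norm, and based on it their analysis of classical scaling and of several methods for manifold learning. In this note we give a short proof of their theorem. We append coordinates to the two point sets so that their Gram matrices become equal, and we read the bound off the orthogonal matrix that maps one enlarged set onto the other. The argument has no cases and uses no perturbation theory for singular values. It also gives a stronger inequality, which requires no smallness condition and whose constant is optimal in the operator norm.
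\end{abstract}

\section{Introduction} \label{sec:intro}
Procrustes analysis compares two point sets after aligning them by an orthogonal transformation. It provides the usual measure of error for embedding methods such as classical scaling and Isomap, which estimate a Gram matrix and then factor it. To analyze such a method, one has to convert an error on the Gram matrix into an error on the points.

Arias-Castro, Javanmard and Pelletier \cite[Thm 1]{AJP} do this in an arbitrary Schatten norm, and their performance bounds for Isomap, Landmark Isomap and Maximum Variance Unfolding all rest on that theorem. Other arguments are available for the Frobenius norm \cite{Tu, Pumir, Maystre}, but the original proof is the only one we know of that covers the whole statement. It splits one configuration into a component in the column space of the other and an orthogonal component, and compares the four resulting blocks of the Gram error with the full error. The first component is bounded once and the second twice. One of these bounds needs control of a smallest singular value, obtained from Mirsky's inequality, and therefore applies to small perturbations only.

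We reduce the problem instead to the case where there is no perturbation. Moving the positive and negative parts of the Gram error to opposite sides gives two enlarged configurations with the same Gram matrix, and these differ by an orthogonal matrix. The theorem then follows from two block equations and the Cauchy--Schwarz inequality.

The devices we combine are known. The use of the positive and negative parts to put two positive semidefinite matrices below a common one is familiar from quantum information theory, for instance from Ozawa's proof of a generalized Powers--St{\o}rmer inequality (reproduced in \cite[Sec 5]{ZW}). Extracting an isometry from an identity between Gram matrices and then examining its blocks is called a lurking isometry argument in operator theory \cite{AM}. Diagonalizing a corner of an orthogonal matrix is the first step of the CS decomposition \cite{SS}. Finally, as in \cite{AJP}, we align the configurations with the polar factor of a $d$-by-$d$ matrix (a different one here) and exploit the factorization $1 - c^2 = (1-c)(1+c)$. To our knowledge, the resulting proof is new.

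In Section~\ref{sec:procrustes} we state our bound and deduce from it the theorem of \cite{AJP}. Section~\ref{sec:scaling} records the consequence for classical scaling, and Section~\ref{sec:discussion} discusses optimality. The proof of the bound is in Section~\ref{sec:proofs}.

\section{A perturbation bound for procrustes} \label{sec:procrustes}
A configuration of $m$ points in $\bbR^d$ is stored as the rows of a matrix in $\bbR^{m \times d}$. Given two configurations $X$ and $Y$, the procrustes problem asks for a matrix $Q$ in $\cO$, the orthogonal group of $\bbR^d$, that makes $Y - XQ$ small.

For $p \in [1, \infty]$, we write $\|M\|_p$ for the Schatten $p$-norm of a matrix $M$, that is, the $\ell_p$ norm of its singular values. Thus $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\| = \|\cdot\|_\infty$ is the operator norm. If $X \in \bbR^{m \times d}$ has rank $d$, its pseudo-inverse is $X^\ddag = (X^\top X)^{-1} X^\top$, so that $X^\ddag X = I$. We let $a \wedge b$ stand for $\min(a,b)$, and $d^{1/2p}$ for $d^{1/(2p)}$, which equals 1 when $p = \infty$.

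\begin{thm} \label{thm:main}
Let $X, Y \in \bbR^{m \times d}$, with $X$ of rank $d$. There is $Q \in \cO$ such that, for every $p \in [1, \infty]$,
\begin{equation} \label{main}
\|Y - XQ\|_p \le \sqrt{2}\, \Big( \|X^\ddag\| \eps^2 \wedge d^{1/2p} \eps \Big),
\quad \text{where } \eps = \|YY^\top - XX^\top\|_p^{1/2}.
\end{equation}
\end{thm}

We prove this in Section~\ref{sec:proof_main}. It contains the theorem of Arias-Castro, Javanmard and Pelletier, which reads as follows.

\begin{cor}[{\cite[Thm 1]{AJP}}] \label{cor:AJP}
In the setting of Theorem~\ref{thm:main}, for every $p \in [1,\infty]$,
\begin{equation} \label{AJP}
\min_{Q \in \cO} \|Y - X Q\|_p \le
\begin{cases}
\|X^\ddag\| \eps^2 + \bigg( \dfrac{\|X^\ddag\| \eps^2}{(1 - \|X^\ddag\|^2 \eps^2)^{1/2}} \wedge d^{1/2p} \eps \bigg) & \text{if } \|X^\ddag\| \eps < 1, \\[3ex]
\|X^\ddag\| \eps^2 + d^{1/2p} \eps & \text{if } \|X^\ddag\| \eps \ge 1.
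\end{cases}
\end{equation}
Moreover, the minimum is at most $(1 + \sqrt{2}) \|X^\ddag\| \eps^2$ when $\|X^\ddag\| \eps \le 1/\sqrt{2}$.
\end{cor}

\begin{proof}
Put $a = \|X^\ddag\| \eps^2$ and $b = d^{1/2p} \eps$. In either case, the right-hand side of \eqref{AJP} is a sum of two terms, each at least $a \wedge b$, while the left-hand side is at most $\sqrt{2}\, (a \wedge b)$ by \eqref{main}. The last claim holds because $\sqrt{2}\, a \le (1 + \sqrt{2})\, a$.
\end{proof}

\begin{example} \label{ex:orthogonal} {\bf (Orthogonal column spaces)}
Suppose that $X^\top X = Y^\top Y = I$ and $X^\top Y = 0$. Then $(Y - XQ)^\top (Y - XQ) = 2I$ for every $Q \in \cO$, and $YY^\top - XX^\top$ has $2d$ nonzero eigenvalues, all equal to $\pm 1$. Hence
\begin{equation} \label{orthogonal}
\min_{Q \in \cO} \|Y - XQ\|_p = \sqrt{2}\, d^{1/p}, \qquad \eps^2 = (2d)^{1/p}, \qquad \|X^\ddag\| = 1.
\end{equation}
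When $p = \infty$, both terms of the minimum in \eqref{main} equal 1, so the constant $\sqrt{2}$ cannot be lowered in front of either of them.
\end{example}

\begin{example} \label{ex:dilation} {\bf (Dilations)}
This is a variant of \cite[Example 2]{AJP}. Take $W \in \bbR^{m \times d}$ with orthonormal columns and $\delta, t > 0$, and let $X = \delta W$ and $Y = (\delta^2 + t^2)^{1/2} W$. Then $\|X^\ddag\| = 1/\delta$ and $\eps^2 = d^{1/p} t^2$. For every $Q \in \cO$,
\[
\|Y - XQ\|_p \ge \|Y\|_p - \|X\|_p
= \frac{d^{1/p} t^2}{(\delta^2 + t^2)^{1/2} + \delta}
\ge \frac{\|X^\ddag\| \eps^2 \wedge d^{1/2p} \eps}{1 + \sqrt{2}}.
\]
Thus \eqref{main} is tight up to a universal factor, whatever the values of $d$, $p$, $\eps$ and $\|X^\ddag\|$.
\end{example}

\begin{rem}
The worst-case error therefore passes from order $\eps^2$ to order $\eps$ as $X$ approaches a singular matrix. A transition of this kind was conjectured in \cite[Rem 1]{AJP}, and confirmed for the Frobenius norm in \cite{Maystre}.
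\end{rem}

For $p = 2$, the inequality \eqref{main} is already known, with better constants. Tu et al.\ \cite[Lem 5.4]{Tu} bound the procrustes error by $(2\sqrt{2} - 2)^{-1/2} \|X^\ddag\| \eps^2$, and Pumir, Singer and Boumal \cite{Pumir} refine this for small $\eps$. Maystre et al.\ \cite[Thm 1]{Maystre} bound it by $(2d)^{1/4} \eps$, relying on Kittaneh's extension \cite{Kittaneh} of the Powers--St{\o}rmer inequality \cite{PS}; see also \cite{Harvey}. We use none of these results.

\section{A perturbation bound for classical scaling} \label{sec:scaling}
A matrix $\Lambda \in \bbR^{m \times m}$ is called $d$-Euclidean if it is the matrix of squared distances of some configuration $W \in \bbR^{m \times d}$. In that case $-\frac12 H \Lambda H = (HW)(HW)^\top$, where $H = I - \frac1m 1 1^\top$ is the centering matrix. This is positive semidefinite of rank at most $d$, and classical scaling factors it as $ZZ^\top$ and returns $Z \in \bbR^{m \times d}$. Theorem~\ref{thm:main} allows us to drop the smallness condition from \cite[Cor 1]{AJP}.

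\begin{cor} \label{cor:scaling}
Let $\Delta$ be the matrix of squared distances of a centered configuration $Y \in \bbR^{m \times d}$ of rank $d$. Let $Z$ be the output of classical scaling on a $d$-Euclidean matrix $\Lambda$, and put $\eps^2 = \frac12 \|H(\Lambda - \Delta)H\|_p$. Then
\[
\min_{Q \in \cO} \|Z - YQ\|_p \le \sqrt{2}\, \Big( \|Y^\ddag\| \eps^2 \wedge d^{1/2p} \eps \Big).
\]
\end{cor}

\begin{proof}
Since $HY = Y$, we have $ZZ^\top - YY^\top = -\frac12 H(\Lambda - \Delta)H$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Discussion} \label{sec:discussion}
By Example~\ref{ex:orthogonal}, $\sqrt{2}$ is the best constant in \eqref{main} that does not depend on $p$. The best constant for each fixed $p$ is not needed for Corollary~\ref{cor:AJP}, but the same construction yields it with little extra work.

\begin{prp} \label{prp:sharp}
In \eqref{main}, the factor $\sqrt{2}$ can be replaced by $2^{(1 - 1/p)/2}$, and by no smaller number.
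\end{prp}

We prove this in Section~\ref{sec:proof_sharp}. At $p = 2$ it recovers the bound $(2d)^{1/4} \eps$ of \cite{Maystre}. The optimality concerns the factor in front of the minimum. For the term $\|X^\ddag\| \eps^2$ taken alone a smaller constant may be available, as it is for $p = 2$ by \cite{Tu}.

\section{Proofs} \label{sec:proofs}

\subsection{Preliminaries} \label{sec:prelim}
We need two textbook facts, the second being the Cauchy--Schwarz inequality for Schatten norms \cite[Sec IV.2]{Bhatia}. We recall their proofs so that the argument depends on no outside result.

\begin{lem} \label{lem:gram}
If $M, N \in \bbR^{m \times k}$ satisfy $MM^\top = NN^\top$, then $N = MR$ for some orthogonal $R \in \bbR^{k \times k}$.
\end{lem}

\begin{proof}
Since $\|M^\top w\| = \|N^\top w\|$ for all $w$, the map $M^\top w \mapsto N^\top w$ is a well-defined linear isometry between two subspaces of $\bbR^k$. Extend it to an orthogonal transformation $R^\top$ of $\bbR^k$.
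\end{proof}

\begin{lem} \label{lem:CS}
Whenever the product $FG$ is defined, $\|FG\|_p^2 \le \|FF^\top\|_p \, \|G^\top G\|_p$ for all $p \in [1, \infty]$.
\end{lem}

\begin{proof}
For $p = \infty$ this says that $\|FG\| \le \|F\| \|G\|$. For $p < \infty$, let $FG = \sum_i \nu_i u_i v_i^\top$ be a singular value decomposition. Then $\nu_i = u_i^\top F G v_i \le \|F^\top u_i\| \|G v_i\|$, so that
\[
\Big( \sum_i \nu_i^p \Big)^2
\le \sum_i (u_i^\top FF^\top u_i)^p \, \sum_i (v_i^\top G^\top G v_i)^p
\le \tr\big[(FF^\top)^p\big] \tr\big[(G^\top G)^p\big].
\]
The last step uses Jensen's inequality, $(v^\top M v)^p \le v^\top M^p v$ for $M$ positive semidefinite and $\|v\| = 1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{sec:proof_main}
Separating the positive and negative eigenvalues, write $YY^\top - XX^\top = A^2 - B^2$, where $A$ and $B$ are positive semidefinite and $AB = 0$. The matrices $A^2 + B^2$ and $A^2 - B^2$ have the same singular values, so $F = [A \;\; B]$ satisfies $\|FF^\top\|_p = \eps^2$. Since $YY^\top + B^2 = XX^\top + A^2$, Lemma~\ref{lem:gram} gives an orthogonal matrix $R$ such that
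\begin{equation} \label{pad}
[Y \;\; B] = [X \;\; A]\, R,
\qquad
R = \begin{bmatrix} C & V^\top \\ U & * \end{bmatrix},
\qquad C \in \bbR^{d \times d}.
\end{equation}

Let $C = Q_1 D Q_2^\top$ be a singular value decomposition. Replacing $X$, $Y$ and $R$ with $XQ_1$, $YQ_2$ and $\diag(Q_1^\top, I)\, R \diag(Q_2, I)$ preserves \eqref{pad}, both Gram matrices, and $\|X^\ddag\|$. We may thus assume that $C = \diag(c_i)$ with $0 \le c_i \le 1$, and it suffices to bound $\|Y - X\|_p$. (For the original matrices, this is the choice $Q = Q_1 Q_2^\top$, which does not depend on $p$.)

The first $d$ columns of $[Y \;\; B] = [X \;\; A] R$ and of $[X \;\; A] = [Y \;\; B] R^\top$, and the orthogonality of $R$, give
\[
Y = XC + AU, \qquad X = YC + BV, \qquad U^\top U = V^\top V = I - C^2.
\]
Subtracting the second equation from the first yields $(Y - X)(I + C) = AU - BV$. Substituting the first into the second yields $X(I - C^2) = AUC + BV$. In other words,
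\begin{equation} \label{identities}
Y - X = F \underbrace{\begin{bmatrix} U \\ -V \end{bmatrix} (I + C)^{-1}}_{G_1},
\qquad
X(I - C) = F \underbrace{\begin{bmatrix} UC \\ V \end{bmatrix} (I + C)^{-1}}_{G_2}.
\end{equation}
The matrices $G_1^\top G_1$ and $G_2^\top G_2$ are diagonal, with respective entries
\[
\frac{2}{1 + c_i}\, (1 - c_i) \le 2 (1 - c_i)
\qquad \text{and} \qquad
\frac{1 + c_i^2}{1 + c_i}\, (1 - c_i) \le 1 - c_i.
\]
Set $\tau = \|I - C\|_p^{1/2}$. Applying Lemma~\ref{lem:CS} to the two products in \eqref{identities}, and using $X^\ddag X = I$, we get
\begin{equation} \label{two}
\|Y - X\|_p \le \sqrt{2}\, \eps \tau,
\qquad
\tau^2 \le \|X^\ddag\| \, \|X(I - C)\|_p \le \|X^\ddag\| \, \eps \tau.
\end{equation}
The second inequality shows that $\tau \le \|X^\ddag\| \eps$, and $\tau \le d^{1/2p}$ because $0 \le c_i \le 1$. Inserting these two bounds in the first inequality proves \eqref{main}. \qed

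\subsection{Proof of Proposition~\ref{prp:sharp}} \label{sec:proof_sharp}
We keep the notation of Section~\ref{sec:proof_main} and sharpen the first inequality in \eqref{two}. Let $S = (I - C^2)^{1/2}$. Each of $U$ and $V$ has orthogonal columns, and normalizing the nonzero ones gives $U = U_0 S$ and $V = V_0 S$ with $\|U_0\|, \|V_0\| \le 1$. By \eqref{identities}, $Y - X = F_0 G_0$, where $F_0 = AU_0 - BV_0$ and $G_0 = S(I + C)^{-1}$. We have $\|G_0^\top G_0\|_p = \|(I - C)(I + C)^{-1}\|_p \le \tau^2$. Also, since $AB = 0$,
\[
\|F_0 F_0^\top\|_p = \|F_0^\top F_0\|_p
= \|U_0^\top A^2 U_0 + V_0^\top B^2 V_0\|_p
\le \|A^2\|_p + \|B^2\|_p
\le 2^{1 - 1/p} \eps^2,
\]
where the last step holds because $\eps^2$ is the $\ell_p$ norm of the pair $(\|A^2\|_p, \|B^2\|_p)$. Lemma~\ref{lem:CS} now gives $\|Y - X\|_p \le 2^{(1 - 1/p)/2} \eps \tau$, and the two bounds on $\tau$ complete the proof of the inequality. By \eqref{orthogonal}, it is an equality in Example~\ref{ex:orthogonal}, for every $p$ and $d$. \qed

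\end{document}
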